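# The Multiple Knapsack Problem with Conflict Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pferschy and Schauer gave an FPTAS for a single knapsack whose conflict graph has bounded treewidth or is chordal. We study these classes with arbitrarily many knapsacks of different capacities. A conflict may be *local* (the two items may not share a knapsack) or *global* (at most one of them is packed).

For bounded treewidth, and for graphs excluding a fixed minor, we give a PTAS that handles both kinds of conflict. Under Gap-ETH there is no efficient PTAS, even for forests with local conflicts. For chordal graphs with global conflicts we give a quasi-polynomial approximation scheme, and a PTAS if capacities may be enlarged by a factor $1+\varepsilon$. Under ETH there is no PTAS for this case without enlargement.

Our main tool applies to every dynamic program built from choices and disjoint unions. It meets $D$ nonnegative budgets up to a factor $1+\varepsilon$, with no loss of profit, in time $(2/\varepsilon)^{O(D)}$ times a polynomial.

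## 1 Introduction

We are given $n$ items with profits $p_i>0$ and weights $w_i>0$, and $m$ knapsacks with capacities $c_1\ge\dots\ge c_m$. We may assume $m\le n$. The items are the vertices of a *conflict graph* $G$, each of whose edges is marked local or global. The *multiple knapsack problem with conflict graph* is the following integer program.

$$
\begin{aligned}
(MKCG)\quad\max\ &\textstyle\sum_i\sum_b p_ix_{ib}\\
\text{s.t. }&\textstyle\sum_i w_ix_{ib}\le c_b&&\text{for every knapsack } b,\\
&\textstyle\sum_b x_{ib}\le1&&\text{for every item } i,\\
&x_{ib}+x_{i'b}\le1&&\text{for every local edge } ii' \text{ and every } b,\\
&\textstyle\sum_b(x_{ib}+x_{i'b})\le1&&\text{for every global edge } ii',\\
&x_{ib}\in\{0,1\}.
\end{aligned}
$$

For $m=1$ the two kinds of edge coincide, and we obtain the problem KCG. Pferschy and Schauer gave an FPTAS for KCG on graphs of bounded treewidth and on chordal graphs [20], and a PTAS on graphs excluding a minor [21].

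Without edges we obtain the multiple knapsack problem. It has a PTAS [2], and even an *efficient* PTAS (EPTAS), whose running time is $f(\varepsilon)$ times a fixed polynomial [15].

We ask whether these two lines of work can be combined when $m$ is part of the input. Table 1 gives the answers. The two classes of [20], which behave alike for one knapsack, now separate.

| conflict graph | edges | algorithm | lower bound |
|---|---|---|---|
| bounded treewidth, or a fixed excluded minor | any mixture | PTAS | no EPTAS for forests with local edges (Gap-ETH) |
| chordal | global | ratio $1-\varepsilon$ in time $n^{O_\varepsilon(\log n)}$; PTAS with capacities $(1+\varepsilon)c_b$ | no PT­AS with the original capacities (ETH) |
| chordal | local | ratio $1-1/e-\varepsilon$, from [11, 20] | no PTAS ($\mathcal P\ne\mathcal{NP}$) |

*Table 1: Approximability of MKCG. Factors polynomial in the input length are omitted.*

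The knapsacks can be grouped into $O(\log n)$ classes, so a dynamic program has to keep track of logarithmically many budgets. For $D$ budgets, rounding the data takes time $(n/\varepsilon)^{O(D)}$. Rounding along a balanced decomposition, as in Lampis [17], lowers the base to $(\log n)/\varepsilon$. Neither bound is polynomial when $D=\log n$.

In Section 2 we lower the base to $2/\varepsilon$ for all dynamic programs built from choices and disjoint unions. We know of no earlier bound of this generality whose base is independent of both $n$ and $D$.

For local conflicts on the classes of [20], the best earlier ratio known to us is $1-1/e-\varepsilon$. It follows by using the FPTAS of [20] inside the assignment algorithm of Fleischer et al. [11]. Fairstein, Kulik and Shachnai [9] combined multiple knapsacks with matroid and matching constraints. For bin packing with conflicts, Jansen [14] gave an asymptotic scheme on graphs of bounded degeneracy. Doron-Arad and Shachnai [7] ruled one out on split graphs, unless $\mathcal P=\mathcal{NP}$. Further borrowed ideas are credited where they are used.

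## 2 Dynamic Programs with Many Budgets

### 2.1 Definitions

A *program* over a finite set $X$ is an acyclic network of gates. Each gate generates a family of subsets of $X$.

- A *leaf* generates $\{\emptyset\}$, or $\{\{x\}\}$ for some $x\in X$.
- A *choice* has two inputs and generates the union of their families.
- A *join* has two inputs, and no element occurs below both. It generates all sets $S\cup S'$, with $S$ from the first input and $S'$ from the second.

Let $\mathcal F$ be the family of the output gate. Every element $x$ has a profit $p_x\in\mathbb Q$ of either sign and a *load* $a_x\in\mathbb Q_{\ge0}^D$. Profits and loads extend additively to sets. A set $S\in\mathcal F$ is *feasible* if $a(S)\le\mathbf1$.

In this section $n=|X|$ and $0<\varepsilon\le1$. Give $x$ the *mass* $\mu(x)=1+\lfloor n\|a_x\|_1/D\rfloor$. Feasible sets have mass at most $2n$, and every set $S$ satisfies

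$$\|a(S)\|_1\le\mu(S)D/n.\tag{1}$$

A *derivation* from a gate $g$ is a tree obtained by unfolding $g$, keeping one input at each choice and both inputs at each join. It may have one *hole*, which is a node left unexpanded.

A *state* $A$ specifies a root gate, the gate at the hole if there is one, and a mass $\mu(A)\le2n$. Let $\mathcal F(A)$ consist of the element sets of the derivations with these data. There are polynomially many states.

The first lemma is the depth reduction of Valiant et al. [22], with mass in place of degree.

**Lemma 1** *For each state $A$ of positive mass, one can list in polynomial time a set of rules $(B_1,\dots,B_t)$, $t\le5$, with the following properties.*

1. *Each part $B_r$ is a single element or a state of mass at most $\mu(A)/2$. The masses of the parts sum to $\mu(A)$.*
2. *$\mathcal F(A)$ consists exactly of the unions $S_1\cup\dots\cup S_t$ with $S_r\in\mathcal F(B_r)$ for some rule. These unions are disjoint. Here $\mathcal F(x)=\{\{x\}\}$ for an element $x$.*

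**Proof:** Take a derivation of mass $\mu>0$ without a hole, and a lowest node whose subtree has mass above $\mu/2$. This node is an element leaf or a join. The piece above it has mass below $\mu/2$. If it is a join, both subtrees below it have mass at most $\mu/2$. We obtain at most three parts.

If there is a hole, take the lowest such node on the path from the root to the hole. This node is a join. The piece above it and the subtree containing the hole each have mass at most $\mu/2$. The other subtree has no hole and is split as before.

A rule records the gates at the cuts and the masses of the pieces, so there are polynomially many rules. Conversely, any pieces with these data glue together to a derivation for $A$. By the condition on joins, no element is repeated. □

For a state of mass zero, $\mathcal F(A)$ is $\{\emptyset\}$ or empty. Without a hole, this is decided bottom-up. With a hole, one looks for a path to it such that, at every join on the path, the other input generates $\emptyset$.

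### 2.2 Algorithm AlgMB

The algorithm keeps a list of partial solutions for each state. A partial solution is judged against a vector $y$, which stands for the capacity left by the rest of the solution. As the mass shrinks, $y$ has to be known more precisely, but fewer of its coordinates change appreciably. A barrier function ensures that few coordinates are close to their limit. Together, these facts keep the number of relevant vectors $y$ small. Our way of replacing the parts of a solution one after another resembles the recursive greedy method of Chekuri and Pál [3].

Let $\Phi(z)=\sum_{j=1}^D1/z_j$ if $z>0$, and $\Phi(z)=\infty$ otherwise. Put

$$\rho_h=(7/8)^h,\qquad K=1/\varepsilon+376,\qquad W=1+32(K+16),$$

$$\beta_h=\sum_{i<h}\frac{\rho_i^4}{8},\qquad K_h=\frac1\varepsilon+47\sum_{i<h}\rho_i,\qquad W_h=1+2(K+16)\sum_{i<h}\sqrt{\rho_i}.$$

Then $2^{-h}\le\rho_h^5$, $\beta_h<1$, $K_h\le K$ and $W_h\le W$.

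For a dyadic rational $d$, let $\operatorname{den}(d)$ be its reduced denominator. A *context of level $h$* is a vector $y\in(0,2]^D$ of the form

$$y=(1+\varepsilon-\beta_h)\mathbf1-d,\qquad d\text{ dyadic},\qquad\sum_j\operatorname{den}(d_j)^{1/8}\le W_hD.\tag{2}$$

Such a vector $d$ lies in $(-2,2)^D$. By the inequality of arithmetic and geometric means, it also satisfies $\prod_j\operatorname{den}(d_j)\le W^{8D}$.

Let $H=\lfloor\log_22n\rfloor$. Let $Y$ consist of all vectors $(1+\varepsilon-\beta_h)\mathbf1-d$ where $h\le H$ and $d$ is a dyadic vector with these two properties. There are at most $2^DW^{8D}$ choices for the denominators, and then at most $4^DW^{8D}$ for the numerators. Hence $Y$ is easily enumerated, and

$$|Y|\le(H+1)\,8^DW^{16D}.\tag{3}$$

**Lemma 2** *Let $y$ be a context of level $h$, and let $v\ge0$ satisfy $\|v\|_1\le2\rho_h^5D$. Suppose $0<z\le y-v$ and $\Phi(z)\le KD$. Then there is a context $y'=y-v-\theta$ of level $h+1$ such that $0\le\theta_j\le\rho_hz_j^3/8$ for all $j$.*

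**Proof:** Write $\rho=\rho_h$ and let $d$ be as in (2). We define $d'$ and put $y'=(1+\varepsilon-\beta_{h+1})\mathbf1-d'$.

If $v_j\le\rho^4/8$ and $z_j\ge\rho$, keep $d'_j=d_j$. Then $\theta_j=\rho^4/8-v_j$ is within the required bounds.

For every other coordinate, let $e\ge0$ be the least integer with $2^{-e}\le\rho z_j^3/8$. Let $d'_j$ be the least multiple of $2^{-e}$ for which $\theta_j\ge0$. Then $\theta_j<2^{-e}$. Moreover $2^e\le16/(\rho z_j^3)$, and so

$$\operatorname{den}(d'_j)^{1/8}\le2\min(\rho,z_j)^{-1/2}.$$

The coordinates with $z_j<\rho$ therefore contribute at most $\sum_j2\sqrt\rho/z_j\le2\sqrt\rho KD$ to the sum in (2). The remaining changed coordinates have $v_j>\rho^4/8$. There are at most $16\rho D$ of them, and they contribute at most $32\sqrt\rho D$. Thus the new sum is at most $W_{h+1}D$.

Finally, $z_j\le2$ gives $\theta_j\le z_j/2$. Hence $0<y'\le y$. □

Put $\gamma=\rho_HD/n$. The list of a single element $x$ is $\{\{x\}\}$.

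> **Algorithm 1: AlgMB**
>
> For the states $A$ in order of increasing mass:
>
> (a) If $\mu(A)=0$, set $\mathrm{List}(A)=\mathcal F(A)$.
>
> (b) Otherwise, form the *candidates* $S_1\cup\dots\cup S_t$ for all rules of $A$ and all $S_r\in\mathrm{List}(B_r)$. For every $y\in Y$ and every integer $q\in[0,KD/\gamma]$, add to $\mathrm{List}(A)$ a most profitable candidate $S$ with $\lfloor\Phi(y-a(S))/\gamma\rfloor=q$, if one exists.
>
> From the lists of the output gate's states without a hole, return a most profitable set $S$ with $a(S)\le(1+\varepsilon)\mathbf1$.

Write $\sigma(A)=\mu(A)D/n$.

**Lemma 3** *Let $\mu(A)\le2n\cdot2^{-h}$, and let $y$ be a context of level $h$. Suppose $O\in\mathcal F(A)$ satisfies $\Phi(y-a(O))\le K_hD$. Then $\mathrm{List}(A)$ contains a set $S$ with $p(S)\ge p(O)$ and*

$$\Phi(y-a(S))\le\Phi(y-a(O))+24\rho_h\sigma(A).$$

**Proof:** We use induction on the mass. Mass zero is immediate. Otherwise $h\le H$, so $y\in Y$. Write $\rho=\rho_h$, and note that $\sigma(A)\le2\rho^5D$.

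Split $O=O_1\cup\dots\cup O_t$ according to a rule. For $r=1,\dots,t$ in turn, we replace $O_r$ by some $S_r\in\mathrm{List}(B_r)$. Each replacement will lose no profit and will raise $\Phi$ by at most $23\rho\sigma(B_r)$. A part that is a single element stays as it is.

*Choosing the replacement.* Just before step $r$, let $v$ be the total load of the other current parts. Put $u=y-v$ and $z=u-a(O_r)$. Replacements preserve mass, so (1) gives $\|v\|_1\le2\rho^5D$. The bounds for the earlier steps give

$$\Phi(z)\le(K_h+46\rho)D\le KD.$$

Lemma 2 provides a context $y'=u-\theta$. Since $\theta_j\le z_j/2$,

$$\Phi(y'-a(O_r))=\Phi(z-\theta)\le\Phi(z)+\sum_j\frac{2\theta_j}{z_j^2}\le\Phi(z)+\frac{\rho D}{2}\le K_{h+1}D.$$

By induction there is $S_r\in\mathrm{List}(B_r)$ with $p(S_r)\ge p(O_r)$ such that $z'=u-a(S_r)$ satisfies

$$\Phi(z'-\theta)\le\Phi(z-\theta)+21\rho\sigma(B_r).\tag{4}$$

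*Removing the rounding.* For $\xi>\theta_j$, let $\Delta_j(\xi)=1/(\xi-\theta_j)-1/\xi$. This function is nonincreasing. For $\xi\ge z_j$ we have

$$|\Delta_j'(\xi)|\le\frac{2\theta_j}{(\xi-\theta_j)^3}\le\frac{16\theta_j}{z_j^3}\le2\rho.$$

The left side of (4) is finite, so $\theta_j<z'_j\le u_j$. Consequently

$$
\begin{aligned}
\Phi(z')-\Phi(z)&\le21\rho\sigma(B_r)+\sum_j\big(\Delta_j(z_j)-\Delta_j(z'_j)\big)\\
&\le21\rho\sigma(B_r)+\sum_j\big(\Delta_j(z_j)-\Delta_j(u_j)\big)\\
&\le21\rho\sigma(B_r)+2\rho\|a(O_r)\|_1\ \le\ 23\rho\sigma(B_r).
\end{aligned}
$$

After all $t$ steps we have a candidate of profit at least $p(O)$. Its value of $\Phi$ has risen by at most $23\rho\sigma(A)$ and is at most $KD$. Step (b) keeps a set of no smaller profit whose value of $\Phi$ is larger by at most $\gamma\le\rho\sigma(A)$. □

**Theorem 1** *Suppose $\mathcal F$ contains a feasible set. Then AlgMB returns $S\in\mathcal F$ with $a(S)\le(1+\varepsilon)\mathbf1$ whose profit is at least that of every feasible set. Its running time is $(2/\varepsilon)^{O(D)}$ times a polynomial in the input length.*

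**Proof:** Apply Lemma 3 to an optimal feasible set $O$, with $h=0$ and $y=(1+\varepsilon)\mathbf1$. The hypothesis holds because $\Phi(y-a(O))\le D/\varepsilon$. The resulting set $S$ has $\Phi(y-a(S))<\infty$, and hence $a(S)<y$.

Every list has at most $|Y|(2Kn^2+1)$ members. There are polynomially many states and rules, and each rule combines at most five lists. The time bound now follows from (3). □

**Remark.** The dynamic programs for bounded treewidth and for chordal graphs are programs in our sense (Lemma 5). So on these classes, KCG with $O(\log n)$ weight constraints can be solved in polynomial time if each constraint may be exceeded by a fixed factor $1+\varepsilon$.

The theorem also applies without conflicts. For example, scheduling on $m$ unrelated machines is a join, over the jobs, of choices of a machine. With binary search, the makespan is approximated within $1+\varepsilon$ in time $(2/\varepsilon)^{O(m)}$ times a polynomial. Compare the bound $n(m/\varepsilon)^{O(m)}$ of [16].

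## 3 Grouping the Knapsacks

We return to MKCG. Fix $\delta=1/N$ for an integer $N\ge4$, and a constant $k$ that will bound the treewidth. The notations $O(\delta)$ and $O(\delta M)$ hide absolute constants. All other constants may depend on $\delta$ and $k$.

Starting at $f=1$, divide the knapsacks into consecutive *blocks* $\{f,\dots,f+\lfloor f/N\rfloor\}$. Discard an incomplete last block. In each block, lower all capacities to the smallest one. This is a simplified form of the grouping in [8].

**Lemma 4** *There are $O(\log n)$ blocks, and the optimum loses at most a fraction $\delta$ of its value.*

**Proof:** The first indices of successive blocks grow by a factor above $1+\delta$.

In an optimal packing, empty the knapsacks whose indices lie in the least profitable residue class modulo $N$. Move the remaining contents to the front, keeping their order. The content of knapsack $b$ moves to an index $b'\le b-\lfloor b/N\rfloor$. The block of $b'$ starts at some $f\le b'$ and ends at $f+\lfloor f/N\rfloor\le b$. Its capacity is therefore at least $c_b$. Contents are moved whole, so no conflict arises. □

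From now on we work with the reduced instance and discard items that fit nowhere. Let $M_0$ be a sufficiently large constant. A block is *large* if it has at least $M_0$ knapsacks. The knapsacks outside large blocks are called *single*, and their number $s$ is at most $(N+1)M_0$. A *container* is a single knapsack or a large block.

A *labelling* gives each item a container or the label "unpacked". We identify it with its set of (item, container) pairs. A labelling is *valid* if no global edge has both ends packed and no local edge has both ends in the same single knapsack.

**Lemma 5** *Suppose $G$ has bounded treewidth, or is chordal with only global edges. Given a set of allowed labels for each item, one can construct in polynomial time a program generating the valid labellings that use allowed labels, or report that there are none.*

**Proof:** We follow the dynamic programs of [20]. Take a nice tree decomposition with empty root and leaf bags. In the chordal case, choose its bags to be cliques. In both cases each bag has polynomially many valid labellings.

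For each node and each valid allowed labelling of its bag, create a gate. It generates the compatible labellings of the vertices already forgotten.

- At a leaf, it generates $\{\emptyset\}$.
- At an introduce node, it is the corresponding gate of the child.
- At a node forgetting $i$, it chooses a label for $i$ and joins the corresponding leaf to the corresponding child gate.
- At a join node, it joins the two child gates.

Each vertex is forgotten once, so the condition on joins holds. Gates with empty families are omitted. □

Next we show how to fill a large block, using linear grouping [10] in the fractional form of [9]. Let the block have $M$ knapsacks and scale their capacity to $1$. Only items of weight at most $1$ are considered. An item is *big* if $w_i>\delta$, and the other items form the set $G_0$.

A *configuration* is a possibly empty set of big items of total weight at most $1$, with conflicts ignored. There are polynomially many configurations. A vector $x$ with entries in $[0,1]$ *fits* the block if there are numbers $z_C\ge0$ with

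$$\sum_Cz_C=M,\qquad\sum_{C\ni i}z_C=x_i\ \text{ for every big }i,\qquad\sum_iw_ix_i\le M.\tag{5}$$

Sort the big items by nonincreasing weight. Cut them into *groups* $G_1,\dots,G_r$, closing a group as soon as its $x$-sum reaches $\delta^2M$. Each group has $x$-sum below $\delta^2M+1$, and $r\le\delta^{-3}+1$. A set $S$ *resembles* $x$ if

$$|S\cap G_q|\le x(G_q)+\delta^4M\quad(q\ge1),\qquad w(S\cap G_0)\le\sum_{i\in G_0}w_ix_i+\delta^4M.$$

**Lemma 6** *Let $x$ fit a large block, and let $S$ resemble $x$.*

*(a) If conflicts are ignored, $S$ can be packed into $(1+O(\delta))M$ bins of capacity $1$.*

*(b) Suppose $G$ has treewidth at most $k$. Given $x$ and $z$, one can pack into the block, in polynomial time, a subset of $S$ of profit at least $(1-O(\delta))p(S)$ with no edge inside a knapsack.*

**Proof:** The *type* of a configuration $C$ is the vector $(|C\cap G_q|)_{q\ge1}$. There are constantly many types. For each type, open as many bins as its total $z$-value, rounded up.

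For $q<r$, reserve in such a bin $|C\cap G_q|$ *slots* for items of $G_{q+1}$. Each slot has the size of the lightest item of $G_q$. This gives $G_{q+1}$ at least $x(G_q)\ge\delta^2M$ slots.

Add bins with one slot each until every group has at least $\delta^2M+\delta^4M+1$ slots. This takes at most $\delta^2M+r(\delta^4M+2)=O(\delta M)$ bins. There are now enough slots for all big items of $S$.

The unreserved space is at least $\sum_Cz_C(1-w(C))\ge\sum_{i\in G_0}w_ix_i$. Fill it with $S\cap G_0$ by Next Fit. At most $\delta$ is wasted in each bin that is left behind, so $O(\delta M)$ further bins suffice. This proves (a).

For (b), colour $G$ properly with $k+1$ colours, and orient its edges with outdegree at most $k$. Run Next Fit one colour at a time, moving to the next bin at each change of colour. This costs $O(k)$ more bins and avoids all conflicts within $G_0$.

Assign the items of each group to its slots by an independent uniformly random injection. Consider an edge with a big end. Given the position of the other end, the big end is uniform over at least $\delta^2M$ slots. At most $N$ of these lie in any one bin. So the two ends share a bin with probability at most $N^3/M$.

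Delete every item that shares a bin with an out-neighbour. The loss is at most the sum, over the arcs inside bins, of the profit of the tail. This sum has expectation at most $kN^3p(S)/M\le\delta p(S)$. The method of conditional expectations finds an assignment attaining this bound. Finally, keep the $M$ most profitable bins. □

Single knapsacks are handled by *trimming*. Suppose a set $S$ has weight at most $(1+\delta)C$, and each of its items has profit at most $\tau$. Taking items in order of nonincreasing $p_i/w_i$ gives a subset of weight at most $C$ and profit at least $(1-\delta)p(S)-\tau$.

## 4 Graphs of Bounded Treewidth

Let $G$ have treewidth at most $k$, where $k\ge1$. Guessing the groups of all blocks would take time $n^{\Theta(\log n)}$. We obtain them from a linear program instead, and round its solution by cutting $G$ at $O(\log n)$ vertices. For this to be cheap, the valuable items must be settled first.

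A *relaxed packing* is an assignment to knapsacks that respects the capacities and has a valid labelling. Thus it ignores local edges in large blocks. Let $\mathrm{OPT}$ be the largest profit of a relaxed packing. By trying $O(\log n)$ values, we may assume that we know $U$ with $\mathrm{OPT}\le U\le2\,\mathrm{OPT}$.

Let $D=O(\log n)$ be the number of containers. Fix a power of two $T\ge96\delta^{-14}$, take $M_0\ge T$, and put

$$\tau=\frac{\delta U}{2(k+1)T^2D}.$$

An item is *expensive* if $p_i>\tau$, and *cheap* otherwise. Its *status* is "unpacked", "in some large block", or a particular single knapsack. Validity depends only on the statuses.

### 4.1 Expensive Items

We exchange items for lighter ones of nearly equal profit, as in [2, 6]. Here the exchanges must also avoid conflicts, and only $O(\log n)$ bits may be guessed in total.

**Lemma 7** *One can list in polynomial time a set of status assignments for the expensive items, one of which belongs to a relaxed packing of profit at least $\mathrm{OPT}-4\delta U$.*

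**Proof:** Orient $G$ with outdegree at most $k$, and fix an optimal relaxed packing $O$. Divide the expensive items into classes with profits in $(q,(1+\delta)q]$, where $q=\tau(1+\delta)^t<U$.

For each class and each status $\sigma$ other than "unpacked", we scan the class in order of nondecreasing weight. In this scan, an out-neighbour $g$ of $u$ *guards* $u$ if all of the following hold:

- $g$ is packed in $O$;
- $p_g\ge\delta q/k$;
- giving $u$ status $\sigma$ and $g$ its status in $O$ violates the edge $ug$.

The scan records some guards, together with their statuses. It skips $u$ if a recorded item guards $u$. Otherwise it *examines* $u$, and records a guard of $u$ if there is one. It stops when the class is exhausted or $\lceil\Lambda U/q\rceil$ items have been examined, where

$$\Lambda=1+2k/\delta+(k+1)(s+1)/\delta.$$

A scan can be reproduced without knowing $O$, given one of $1+k(s+1)$ symbols for each examined item. Summing a geometric series shows that $O(U/\tau)=O(\log n)$ items are examined over all scans. So there are polynomially many possibilities for the set $Z$ of examined items. For each of them, list all status assignments in which the expensive items outside $Z$ are unpacked.

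It remains to modify $O$ so that its expensive items lie in $Z$. An expensive item $v$ of $O$ has no guard in the scan for its own class and status. If $v\notin Z$, that scan must therefore have examined $\lceil\Lambda U/q\rceil$ items, none heavier than $v$.

Call one of these items *free* if it is unpacked in $O$, it has no guard, and its in-neighbours in $O$ have total profit at most $\delta q$. We count the items that fail each condition.

- At most $U/q$ are packed in $O$.
- At most $kU/(\delta q)$ have a guard, since each of them records a new guard.
- At most $kU/(\delta q)$ fail the last condition, since each item of $O$ has at most $k$ out-neighbours.

Hence at least $(k+1)(s+1)U/(\delta q)$ items are free.

Let each expensive $v\in O\setminus Z$ independently pick a uniformly random free item $u(v)$ from its scan. At most $U/q$ items pick from any one scan. A fixed item lies in at most $s+1$ scans, so it is picked with probability at most $\delta/(k+1)$. Call $v$ *lucky* if no other item picks $u(v)$ or an out-neighbour of $u(v)$. This happens with probability at least $1-\delta$.

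Remove all expensive items of $O\setminus Z$. For each lucky $v$, put $u(v)$ in its place. The inserted items are distinct and pairwise nonadjacent. Then remove the items of $O$ that violate an edge with an inserted item. For each $u(v)$, these have total profit at most $2\delta q$: at most $\delta q$ for in-neighbours, and at most $k\cdot\delta q/k$ for out-neighbours.

A lucky $v$ thus costs at most $3\delta p_v$, and an unlucky one costs $p_v$. The expected total loss is at most $4\delta U$. □

### 4.2 A Linear Program

Fix the correct statuses, and let $L^*$ be the labelling of the packing from Lemma 7.

For a single knapsack $j$, let $C_j$ be the capacity left by its expensive items. For a large block $j$, let $C_j$ be its total capacity. We allow only labels that agree with the fixed statuses. An item is allowed in a large block only if it fits into one of its knapsacks. A cheap item is allowed in a single knapsack $j$ only if $w_i\le C_j$.

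The pair $(i,j)$ has load $a_{ij}=w_i/C_j$ in coordinate $j$, except that expensive items in single knapsacks have load $0$. All other coordinates of its load are $0$.

Let $Q$ be the polytope of vectors $x$ on the allowed pairs, with entries in $[0,1]$, that satisfy $\sum_ia_{ij}x_{ij}\le1$ for every container and fit every large block. By (5), it is a projection of a linear program of polynomial size. It contains the incidence vector $\chi^{L^*}$.

**Lemma 8** *In polynomial time one can compute a distribution on polynomially many valid labellings, each with all loads at most $2$, whose mean $x$ lies in $Q$ and has profit at least $p(L^*)-\delta U$.*

**Proof:** We use the ellipsoid method with an approximate oracle, as in [1]. By trying all multiples of $\delta U$ up to $U$, assume we know the largest one, $\pi$, that does not exceed $p(L^*)$. Let $Q'$ consist of the points of $Q$ with profit at least $\pi$. Consider the following system in the unknowns $(\alpha,\beta)$:

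$$\alpha\cdot x\ge\beta+1\quad\text{for all }x\in Q',\tag{6}$$

$$\alpha\cdot\chi^L\le\beta\quad\text{for all valid allowed }L\text{ with loads at most }2.\tag{7}$$

For every $(\alpha,\beta)$ we can find a violated inequality. First test (6) by linear programming, returning a vertex if it fails. If (6) holds, then $\alpha\cdot\chi^{L^*}>\beta$. Apply Theorem 1 to the program of Lemma 5, with profits $\alpha$ and $\varepsilon=1$. It returns a labelling that violates (7). This takes polynomial time because $D=O(\log n)$.

The ellipsoid method [12] therefore produces a polynomial set $\mathcal M$ of labellings such that the system is already infeasible when (7) is restricted to $\mathcal M$. So $Q'$ cannot be strictly separated from the convex hull of $\mathcal M$. The two polytopes intersect, and linear programming finds a common point. □

### 4.3 Algorithm AlgMTW

> **Algorithm 2: AlgMTW**
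>
> For each value of $U$ and each status assignment from Lemma 7:
>
> (a) Compute the distribution of Lemma 8 and its mean $x$. Draw $T$ independent samples $L_1,\dots,L_T$.
>
> (b) For each cheap item $i$, let $\omega(i)$ be the sum of its loads in the samples. Find a set $R$ of at most $2(k+1)T^2D$ cheap items such that every component induced by the other cheap items has $\omega$-value at most $1/T$.
>
> (c) The *parts* are these components, together with a singleton for each remaining item. Each part draws a uniform index $t$ and copies its labels from $L_t$. The indices are 3-wise independent. Call the result $L$, and obtain $L^\circ$ from it by unpacking $R$.
>
> (d) A single knapsack is *good* if its load in $L^\circ$ is at most $1+\delta$. A large block $j$ is *good* if its content resembles $(x_{ij})_i$. Trim the cheap items in good single knapsacks, pack good blocks by Lemma 6(b), and empty all other containers.
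>
> Return the best packing found. Guesses for which a step fails are discarded.

**Theorem 2** *For every fixed $k$, MKCG with local and global edges has a deterministic PTAS on graphs of treewidth at most $k$.*

**Proof:**

*The separator.* The total $\omega$-value is at most $2TD$. Root a tree decomposition of the graph induced by the cheap items. Repeatedly choose a lowest node whose subtree contains remaining vertices of total value above $1/T$. Put its bag into $R$ and set aside the vertices of its subtree. There are at most $2T^2D$ rounds. Every component of the graph minus $R$ lies below one child of a chosen node or in the final remainder, so it has value at most $1/T$. This implements (b). By the choice of $\tau$, we have $p(R)\le\delta U$.

*Feasibility.* An edge inside a part is respected because each $L_t$ is valid. The same holds for an edge with an expensive end, because that end has the same status in all samples. Every other edge meets $R$. Thus $L^\circ$ is valid. Step (d) enforces the capacities and the local edges inside large blocks.

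*Concentration.* Fix a container $j$ and coefficients $0\le f_u\le a_{uj}$ for the items $u$. For a labelling $L'$, let $f(L')$ be the sum of the coefficients of the items it assigns to $j$. Put $f(x)=\sum_uf_ux_{uj}$ and $\eta=\delta^5$. We claim that, whenever $x_{ij}>0$,

$$\Pr\big[f(L^\circ)>f(x)+\eta\ \big|\ L(i)=j\big]\le\frac{48}{T\eta^2}\le\frac{\delta^4}{2}.\tag{8}$$

Let $t$ be the index drawn by the part containing $i$. It is independent of the samples. Condition on $t$ and $L_t$, which together determine $L(i)$. The other samples remain independent, and $f$ takes values in $[0,2]$ on each of them. So the average $F$ of $f(L_1),\dots,f(L_T)$ has mean at most $f(x)+2/T$ and variance at most $1/T$.

Now condition on all samples as well. Every part contributes at most $1/T$ to $f(L^\circ)$. For an expensive item this holds because its load is at most $1/M_0$. The contributions of the parts not containing $i$ are pairwise independent. Their sum has mean at most $F\le2$, and hence variance at most $2/T$.

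Apply Chebyshev's inequality with deviation $\eta/4$ to $F$ and to this sum. Except with probability $48/(T\eta^2)$, we get

$$f(L^\circ)\le f(x)+3/T+\eta/2\le f(x)+\eta.$$

This proves (8).

*Profit.* For a single knapsack, use (8) with $f_u=a_{uj}$. For a large block of $M$ knapsacks, scaled to capacity $1$, use $f_u=\delta/M$ on one group $G_q$ at a time, and $f_u=w_u/M$ on $G_0$. All other coefficients are zero.

There are at most $2\delta^{-3}$ such conditions for a container, and together they imply that it is good. Hence, given $L(i)=j$, container $j$ is good with probability at least $1-\delta$. Since $\Pr[L(i)=j]=x_{ij}$, the expected profit of $L^\circ$ in good containers is at least $(1-\delta)p(x)-\delta U$.

Packing and trimming lose a further fraction $O(\delta)$, plus at most $s\tau\le\delta U$. By Lemmas 7 and 8, the expected final profit is at least $(1-O(\delta))\mathrm{OPT}$. Lemma 4 transfers this guarantee to the original instance.

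*Time complexity.* All steps take polynomial time. Since $T$ is constant, we can enumerate all $T$-tuples of samples. Since $T$ is a power of two, 3-wise independent uniform indices have a standard sample space of polynomial size. Trying all outcomes makes the algorithm deterministic. □

**Corollary 1** *MKCG with local and global edges has a PTAS on every class of graphs that excludes a fixed minor.*

**Proof:** By [4], for fixed $N$ the vertices can be partitioned in polynomial time into $N$ sets such that deleting any one of them leaves bounded treewidth. One of these sets carries at most a fraction $1/N$ of the optimal profit. Try each deletion and apply Theorem 2. □

## 5 Chordal Conflict Graphs

Chordal graphs need not have small separators, so we guess the groups and apply Theorem 1 directly.

**Theorem 3** *Let $G$ be chordal with only global edges, and fix $\varepsilon>0$. A packing with at least $1-\varepsilon$ times the optimal profit can be computed*

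*(a) in time $n^{O(\log n)}$ times a polynomial in the input length, respecting all capacities;*

*(b) in polynomial time, if every capacity may be exceeded by a factor $1+\varepsilon$.*

**Proof:** (a) Apply Lemma 4 and fix an optimal packing of the reduced instance.

Among the items in single knapsacks, guess the $sN$ most profitable ones and prescribe their knapsacks. Allow another item into a single knapsack only if its profit is at most the smallest guessed profit. If there are fewer than $sN$ such items, guess them all and allow no others. Each residual capacity becomes a budget. If these budgets are exceeded by at most a factor $1+\delta$, trimming loses a fraction $\delta$ of the profit, plus at most $\delta$ times the optimum.

For each large block, scale its capacity to $1$ and let $x$ be the incidence vector of its optimal content. Guess the boundaries of the groups of $x$ and the numbers $x(G_q)$. Also guess the weight of its small items, rounded up to a multiple of $\delta^4M/2$. There are $n^{O(1)}$ possibilities per block. Use the guessed quantities as budgets. A budget of zero is enforced by forbidding the labels concerned.

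There are $O(\log n)$ budgets in total. Lemma 5 and Theorem 1, with accuracy $\delta^5$, give a valid labelling of at least the optimal profit. In this labelling the content of each large block resembles its vector $x$. By Lemma 6(a), that content fits into $(1+O(\delta))M$ bins.

The algorithm of [10] packs any set of items into at most $1+\delta$ times the optimal number of bins, plus a constant depending on $\delta$. Apply it to each block and keep the $M$ most profitable bins. Finally, trim the single knapsacks.

(b) First round all weights up to powers of $1+\delta$, and multiply all capacities by $1+\delta$. This does not lower the optimum. Proceed as in (a), but with different guesses for the large blocks.

The big items of a block now have at most $\delta^{-2}$ distinct weights. Guess the number of items of each weight and the total weight of the small items, each rounded up to a multiple of $\delta^3M$. There are constantly many possibilities per block, and so polynomially many overall.

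The labelling from Theorem 1 exceeds each true quantity by at most $2\delta^3M$. Put its big items into the places of optimal items of the same weight. At most $2\delta M$ are left over, and each gets its own bin. Add the small items by Next Fit. Thus $(1+O(\delta))M$ bins suffice, and we finish as in (a). □

## 6 Hardness Results

We now show that, under standard hypotheses, neither type of approximation scheme can be strengthened. Rational profits are used for convenience.

We use Gap-ETH [5, 18] in the following form. There are $\gamma,\eta>0$ such that no $O(2^{\eta r})$-time algorithm distinguishes satisfiable 3-CNF formulas with $r$ clauses from those in which every assignment falsifies at least $\gamma r$ clauses.

**Theorem 4** *Under Gap-ETH, MKCG has no EPTAS, even on forests with only local edges.*

**Proof:** Fix an integer $\lambda\ge1$. Put $M_0=1$ and $M_i=\lceil(1+1/\lambda)M_{i-1}\rceil$, so that $M_i\le(\lambda+1)e^{i/\lambda}$. Take a formula with $r$ clauses, each with three literal occurrences.

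For each variable, create two adjacent *literal items* of weight $4r+1$. The profit of each is the number of occurrences of the variable. For each occurrence of a literal $\ell$ in clause $i$, create two bundles of $M_i$ items, each item of profit $1/M_i$:

- a *light* bundle, whose items have weight $4r-2i+1$ and are adjacent to $\ell$;
- a *heavy* bundle, whose items have weight $4r-2i+2$ and are adjacent to $\bar\ell$.

The conflict graph is a forest. Knapsack $0$ is large enough for all items. Clause $i$ provides $2M_i$ knapsacks whose capacity is its heavy weight, and $M_i$ whose capacity is its light weight. Each clause knapsack holds at most one item, and it cannot hold a literal item.

Given a satisfying assignment, put the true literals and all bundles not adjacent to them into knapsack $0$. Each clause has three bundles left, of which at most two are heavy. These fit into its knapsacks, and the total profit is $9r$.

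Conversely, consider any packing. If neither literal of a variable is packed, insert one into knapsack $0$ and remove its neighbours from that knapsack. This loses no profit. So we may assume that knapsack $0$ defines a truth assignment. The profit is then $9r$ minus the profit of the unpacked bundle items.

Suppose clause $i$ is false. Then $3\sum_{1\le h\le i}M_h$ items of clauses $1,\dots,i$ are excluded from knapsack $0$, and all weigh at least the heavy weight of clause $i$. The number of other knapsacks that can hold them is smaller by $M_i$. Hence at least $M_i$ bundle items of profit at least $1/M_i$ are unpacked.

Sort the unpacked bundle items by nonincreasing profit. Those of ranks $M_{i-1}+1,\dots,M_i$ have total profit at least $1-M_{i-1}/M_i\ge1/(\lambda+1)$. These ranges are disjoint for different clauses. So $\gamma r$ false clauses limit the profit to $9r-\gamma r/(\lambda+1)$.

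An EPTAS with $\varepsilon=\gamma/(10(\lambda+1))$ would distinguish the two cases in time $f(\lambda)\,2^{O(r/\lambda)}r^{O(1)}$. For large fixed $\lambda$, this contradicts Gap-ETH. □

For chordal graphs we use a theorem of Guruswami et al. [13]. It concerns constraint satisfaction instances with $\kappa$ variables, an alphabet $\{1,\dots,A\}$, and binary constraints on the edges of a graph. Under ETH there is $\gamma>0$ such that no algorithm with running time $f(\kappa)A^{O(1)}$, for computable $f$, distinguishes satisfiable instances from those in which every assignment violates at least a fraction $\gamma$ of the constraints.

**Theorem 5** *Under ETH, MKCG has no PTAS on chordal graphs with only global edges.*

**Proof:** Call the variables and constraints *agents*. The *options* of a variable are its values. The options of a constraint are its satisfying pairs, of which we may assume there is at least one.

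A constraint agrees with one of its variables if two values $u,u'$ are equal. Express this by the two *tests* $u-u'\le0$ and $u'-u\le0$. Each test has the form $f+f'\le0$, where $f,f'\in[-A,A]$ depend on the options of its first and second agent, respectively.

Number the tests $1,\dots,r$, four for each constraint. In a satisfiable instance, all tests can be passed. In the other case, every selection of options fails at least $\gamma r/4$ tests.

Fix an integer $\Lambda>4$ with $\eta:=24/(\Lambda-4)\le\gamma/8$. For test $t$, put $M_t=\Lambda^t$ and $W_t=2A\cdot4^{r-t}$, and create the following:

- $M_t$ knapsacks of capacity $10W_t$;
- for each option of its first agent, $M_t$ items of weight $6W_t+f$ and profit $2/M_t$;
- for each option of its second agent, $M_t$ items of weight $4W_t+f'$ and profit $1/M_t$.

Every option also gets a *selector* of weight $1$, whose profit is the number of tests involving its agent. Every agent provides one knapsack of capacity $1$. The selectors of an agent form a clique, and each is adjacent to all items of that agent's other options. The graph is a disjoint union of split graphs, and so it is chordal. The instance has size $2^{O(r)}A^{O(1)}$, with $r=O(\kappa^2)$.

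Options that pass all tests give a packing of profit $5r$, of which $2r$ comes from selectors.

Now take any packing. Give each agent the option of its packed selector, or an arbitrary option if it has none. Charge to each test the profit of its own items, plus one unit for each of its two agents that has a packed selector. This accounts for all the profit.

Items of test $t$ weigh at least $3.5W_t$, so they fit into no knapsack of a later test. The knapsacks of earlier tests have total capacity at most $40M_tW_t/(\Lambda-4)$. Items of test $t$ therefore earn at most $\eta$ in them.

In a knapsack of test $t$, its items earn at most $3/M_t$. They earn at most $2/M_t$ unless they form a pair with $f+f'\le0$. Thus every test is charged at most $5+\eta$. A failed test either lacks a selector or has no such pair among the packed items, so it is charged at most $4+\eta$.

If at least $\gamma r/4$ tests fail, the profit is at most $5r-\gamma r/8$. A PTAS would therefore contradict the theorem of [13]. □

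With local edges, chordal graphs are hard under a weaker assumption. The following reduction adapts the one for bin packing in [7].

**Theorem 6** *Unless $\mathcal P=\mathcal{NP}$, MKCG has no PTAS on split graphs with only local edges.*

**Proof:** By [19], for some $\gamma>0$ it is $\mathcal{NP}$-hard to distinguish 3-dimensional matching instances on $3q$ elements that have a perfect matching from those whose matchings all have size at most $(1-\gamma)q$.

Use $q$ knapsacks of capacity $6$. Each element is an item of weight $1$ and profit $1$. Each triple is an item of weight $3$ and profit $4$. The triples form a clique, and each is adjacent to the elements it does not contain.

A knapsack earns $7$ if it holds a triple together with its three elements, and at most $6$ otherwise. The optimum is therefore $7q$ in the first case and at most $(7-\gamma)q$ in the second. □
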